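\documentclass{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[Intrinsic means of empirical geodesic graphs]{Intrinsic means of empirical geodesic graphs converge when exact intrinsic means do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{intrinsic mean, geodesic graph, Fermat distance, CAT(0), Busemann function, Poisson--Dirichlet distribution}

\begin{abstract}
Raising the distances between sample points to a power $1-\alpha>1$ and taking shortest paths gives a graph approximation to a density-weighted geodesic metric. We ask whether the two metrics lead to the same intrinsic mean. The data are an arbitrary bounded signal plus isotropic Gaussian noise in dimension $d\ge2$. For $-d\le\alpha<0$ the two sample means approach the same deterministic set. For $\alpha<-d$ the mean in the exact metric fails: with limiting probability $\sin(\pi a)/(\pi a)$, where $a=d/|\alpha|$, it escapes to distance $\sqrt{2(1-a)\log n}$. The graph mean still approaches a deterministic set, although the population has no first moment. This set is the Busemann barycentre of the uniform measure on the sphere at infinity, and it is a single point when the curvature is negative. The results are proved for all $L_\gamma$-means with $\gamma>1$, for which the transition occurs at $|\alpha|(\gamma-1)=d$.
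\end{abstract}
\maketitle

\section{Introduction}

\citet{KW} attach two geodesic metrics to a sample. The first weights length by a power of the density. The second is computed on a graph, after raising the edge lengths to the power $1-\alpha$. They use the second as a computable substitute for the first, and take $\alpha$ negative in order to lower the curvature and favour a unique intrinsic mean. We ask whether this substitution changes the mean in large samples. It does once $\alpha<-d$, and it is then the substitute that converges. We begin with an example and then discuss earlier work.

\subsection{Example}

Let $\X=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a density $f$ on $\Rd$, $d\ge2$. Fix $\alpha<0$ and $\gamma>1$, and put
\[
p=1-\alpha,\qquad q=\frac{|\alpha|}{d},\qquad k=\gamma-1,\qquad a=\frac1{qk}=\frac{d}{|\alpha|(\gamma-1)}.
\]
The \emph{cost} of a path $x_0,\dots,x_N$ is $\sum|x_{j+1}-x_j|^p$. For $x,y\in\X$, let $L_n(x,y)$ be the least cost of a path from $x$ to $y$ in $\X$. Its continuous counterpart is
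\[
D(x,y)=\inf_\Gamma\int_\Gamma f^{-q}\,ds,
\]
the infimum being over curves from $x$ to $y$. In the notation of \citet{KW}, $L_n$ is $\tilde d_\alpha$ for the complete graph and $D$ is $d_{\alpha/d}$. The \emph{graph mean} and the \emph{exact mean} are any measurable choices of
\[
\tilde m_n\in\arg\min_{m\in\X}\sum_{i=1}^nL_n(X_i,m)^\gamma,\qquad
m_n\in\arg\min_{m\in\Rd}\sum_{i=1}^nD(X_i,m)^\gamma .
\]

Consider the standard normal distribution in the plane, with $\gamma=2$ and $\alpha=-5$, which is one of the cases plotted by Kobayashi and Wynn. The space $(\mathbb R^2,D)$ is CAT(0) and rotationally symmetric, so one might expect both means to tend to the origin. The graph mean does. The exact mean does not, and with probability tending to about $0.76$ it lies at distance asymptotic to $\sqrt{1.2\log n}$ from the origin. For $\alpha=-30$, also plotted there, the limiting probability exceeds $0.99$. Table~\ref{tab} gives the general picture for $\gamma=2$.

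\begin{table}[ht]
\caption{Large-sample behaviour for $\gamma=2$, with $a=d/|\alpha|$.}\label{tab}
\begin{tabular}{|c||c|c|}
\hline
& Graph mean & Exact mean\\ \hline
$-d<\alpha<0$ & population mean & population mean\\ \hline
$\alpha=-d$ & mean at infinity & mean at infinity\\ \hline
$\alpha<-d$ & mean at infinity & escapes with probability $\sin(\pi a)/(\pi a)$\\ \hline
\end{tabular}
\end{table}

The explanation is that an observation at distance $\rho$ pulls on the mean with weight $\rho^{k}$. When $a<1$ the exact weights are so heavy-tailed that one observation can outweigh all the others. On the graph, an outlier reaches the rest of the sample by one short jump, which costs the same however small the density is along it. The weight is then shared among many outliers, spread evenly over all directions, and a law of large numbers holds for the outliers alone.

Section~\ref{sec:geo} constructs the mean at infinity, and Section~\ref{sec:weights} reduces the study of means to that of weights. The main results are Theorem~\ref{thm:graph}, for the graph mean, and Theorem~\ref{thm:exact}, for the exact mean. The longer proofs are in the appendices.

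\subsection{Related existing studies}

For a homogeneous Poisson process, the graph metric is the Euclidean first-passage percolation of \citet{HN}, whose concentration estimate we use. Convergence of the rescaled $L_n$ to $D$, now called the Fermat distance, is due to \citet{HDH} and \citet{GJS}. These results concern fixed pairs of points, or regions where the density is bounded below. For $a<1$ the mean is determined by the outermost observations, where the approximation is false. \citet{Chazal} study how the variability of $L_n$ grows with the power.

The closest work is that of \citet{GJSS} on Fr\'echet $k$-means with estimated metrics. They show that a log-concave density gives a Hadamard manifold, and hence a unique population mean provided that the first moment is finite. They also observe that, for the one-dimensional normal law, this moment is infinite when the power is large. General laws of large numbers for $L_\gamma$-means likewise assume a moment of order $\gamma-1$ \citep{Sturm,Jaffe}. Our concern is the range in which this moment is missing.

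Several ideas are borrowed. Barycentres of measures at infinity come from \citet{DE} and \citet{BCG}; for recent statistical uses of Busemann functions, see \citet{JCM}. Lemma~\ref{lem:vis} is a quantitative relative of the visibility property of \citet{EO}. The rule that a mean leaves the centre only if one direction carries half of the weight is familiar from open books \citep{Hotz}. Normal samples were studied near their edge by \citet{Penrose}, for the minimal spanning tree. The limit theory for heavy-tailed weights is classical \citep{LWZ,PY}.

\section{Geodesics and the mean at infinity}\label{sec:geo}

Throughout, $f=e^{-V}$ is the density of $X=Z+N$, where $N$ is standard normal, $Z$ is independent of $N$, and $|Z|\le M$. After a change of scale this covers finite Gaussian mixtures with a common spherical covariance, and compact manifolds observed with isotropic Gaussian noise. We have $V(x)=|x|^2/2-\psi(x)$, where
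\[
\nabla\psi(x)=\E[Z\mid X=x],\qquad \nabla^2\psi(x)=\operatorname{Cov}(Z\mid X=x).
\]
Thus $|\nabla\psi|\le M$ and $0\le\nabla^2\psi\le M^2I$. Constants $c,C>0$ may depend on $f,\alpha,\gamma$ and may change from line to line.

Write $\theta_x=x/|x|$. Let $\sigma$ be the uniform probability measure on $S^{d-1}$ and $\omega$ the area of that sphere. Since $\partial_rV=r+O(1)$, polar coordinates give
\begin{equation}\label{polar}
\Pp(V(X)\in dv,\ \theta_X\in d\xi)=(1+o(1))\,\omega\,(2v)^{(d-2)/2}e^{-v}\,dv\,\sigma(d\xi)
\end{equation}
as $v\to\infty$, uniformly in $\xi$.

The weight $w=f^{-q}$ is smooth and bounded below, so $D$ is a complete Riemannian distance. Put
\[
W(x)=\frac{w(x)}{q(1+|x|)},\qquad \Lambda(x)=|x|\int_0^1w(sx)\,ds,
\]
so that $\Lambda(x)$ is the $D$-length of the segment $[0,x]$. For $|x|\ge1$,
\begin{gather}
\nabla W=w\,\bigl(\theta_x+O(1/|x|)\bigr),\qquad \log W=q|x|^2/2+O(|x|),\label{grad}\\
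D(0,x)=W(x)\bigl(1+O(1/|x|)\bigr),\qquad \Lambda(x)=W(x)\bigl(1+O(1/|x|)\bigr).\label{dist}
\end{gather}
The first line is a direct computation. For the second, integrate \eqref{grad} along $[x/2,x]$ to get the upper bound, and along the part of any curve after its last visit to $B(0,|x|/2)$ to get the lower bound. Inside that ball $w$ and $W$ are at most $e^{q|x|^2/8+O(|x|)}$, which is negligible. It follows that
\begin{equation}\label{moment}
\E D(0,X)^k<\infty\quad\Longleftrightarrow\quad a>1,\ \text{ or }\ a=1\text{ and }k>d .
\end{equation}

\subsection{Geodesics far from the origin}

Call a rectifiable curve \emph{$\epsilon$-direct} if each of its arcs, with endpoints $x$ and $y$ say, has $D$-length at most $(1+\epsilon)(\Lambda(x)+\Lambda(y))$. Minimising geodesics are $0$-direct.

\begin{lem}\label{lem:vis}
There is $r_*$ such that, if $r\ge r_*$ and $0\le\epsilon\le1$, any two points $x,y$ of an $\epsilon$-direct curve in $\{r\le|\cdot|\le S\}$ satisfy
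\[
|\theta_x-\theta_y|\le C\bigl(r^{-1/2}+\sqrt\epsilon\,\log S\bigr).
\]
\end{lem}

This is proved in Appendix~\ref{app:vis}. The next definition lets us treat the two metrics together.

\begin{defn}
A sequence of metric spaces $(Y_n,\rho_n)$, $Y_n\subset\Rd$, is admissible if the following hold.
\begin{itemize}
\item[(A1)] The sets $Y_n$ become dense in every ball, and $\rho_n-D\to0$ uniformly on bounded sets.
\item[(A2)] There is $C$ with the following property, for every large fixed $r$ and all $n\ge n(r)$. Let $x,y\in Y_n$ with $|x|>r+1$, and suppose that $|y|\le r$ or $|\theta_x-\theta_y|>Cr^{-1/2}$. Then some $z\in Y_n$ satisfies
\[
\rho_n(x,y)=\rho_n(x,z)+\rho_n(z,y),\qquad \bigl||z|-r\bigr|\le1,\qquad|\theta_z-\theta_x|\le Cr^{-1/2}.
\]
\end{itemize}
\end{defn}

The constant sequence $(\Rd,D)$ is admissible by Lemma~\ref{lem:vis}: take for $z$ the first point of norm $r$ on a minimising geodesic from $x$ to $y$. We always write $o_n$ for a point of $Y_n$ nearest to the origin. Applying (A2) with $y=o_n$ shows that $\rho_n(o_n,x_n)\to\infty$ whenever $|x_n|\to\infty$.

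Call $\xi\in S^{d-1}$ \emph{regular} if $\int_1^\infty\Delta\psi(t\xi)\,dt/t<\infty$. The divergence theorem gives $\int_{B(0,r)}\Delta\psi\le Cr^{d-1}$. Hence $\int_{|x|>1}|x|^{-d}\Delta\psi<\infty$, and almost every direction is regular.

\begin{lem}\label{lem:bus}
For regular $\xi$, the limit $b_\xi(m)=\lim_{t\to\infty}\{D(t\xi,m)-D(t\xi,0)\}$ exists. Moreover, in any admissible sequence, if $x_n,u_n\in Y_n$ satisfy $|x_n|\to\infty$, $\theta_{x_n}\to\xi$ and $u_n\to u$, then
\[
\rho_n(x_n,u_n)-\rho_n(x_n,o_n)\to b_\xi(u).
\]
\end{lem}

The proof, in Appendix~\ref{app:bus}, needs no assumption on the curvature.

\begin{defn}
If $\E D(0,X)^k<\infty$, let $\M$ be the set of population means, that is, of minimisers of
\[
\Psi(m)=\E[D(X,m)^\gamma-D(X,0)^\gamma].
\]
Otherwise, let $\M$ be the set of means at infinity, that is, of minimisers of
\[
\Phi(m)=\int b_\xi(m)\,\sigma(d\xi).
\]
\end{defn}

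The means at infinity do not depend on $\gamma$.

\subsection{CAT(0) and uniqueness}

\begin{lem}\label{lem:unique}
Suppose that $\nabla^2V$ is positive definite everywhere, as it is when $M<1$. Then $(\Rd,D)$ is CAT(0) and $\M$ has at most one point.
\end{lem}

\begin{proof}
The sectional curvature of the plane spanned by Euclidean orthonormal vectors $e_1,e_2$ is
\[
-w^{-2}\bigl\{q(V_{11}+V_{22})+q^2(|\nabla V|^2-V_1^2-V_2^2)\bigr\}<0,
\]
so the space is a Hadamard manifold. Each $D(x,\cdot)^\gamma$ is then strictly convex, and so is $\Psi$. Each $b_\xi$ is a Busemann function. It is therefore convex and $C^2$, and in negative curvature its Hessian is positive definite orthogonally to its gradient \citep{HI}. By Appendix~\ref{app:bus}, the geodesic leaving any point along $-\nabla b_\xi$ has asymptotic direction $\xi$, so different $\xi$ give different gradients. On a given geodesic segment, at most two of the $b_\xi$ can thus be affine. Hence $\Phi$ is strictly convex.
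\end{proof}

\section{Weights and intrinsic means}\label{sec:weights}

Let $(Y_n,\rho_n)$ be admissible and $x_{n1},\dots,x_{nn}\in Y_n$. Let $\hat m_n$ minimise $F_n(m)=\sum_i\rho_n(x_{ni},m)^\gamma$ over $Y_n$. Put
\[
\rho_{ni}=\rho_n(o_n,x_{ni}),\qquad S_n=\sum_i\rho_{ni}^k,\qquad \nu_n=\frac1{S_n}\sum_i\rho_{ni}^k\,\delta_{x_{ni}}.
\]
We regard $\nu_n$ as a measure on the compact space obtained by adding the sphere of directions to $\Rd$.

\begin{lem}\label{lem:det}
\begin{enumerate}
\item If $\nu_n\to\nu$ weakly, any limit point $\xi$ of $\hat m_n$ at infinity has $\nu(\{\xi\})\ge1/2$.
\item If $\nu_n\to\nu$, $S_n/n\to\infty$ and $\nu$ is carried by the regular directions, then any finite limit point of $\hat m_n$ minimises $\int b_\xi\,\nu(d\xi)$.
\item Suppose that $n^{-1}\sum_i\delta_{x_{ni}}$ converges to the law of $X$ and that
\[
\lim_{r\to\infty}\limsup_n\frac1n\sum_{|x_{ni}|>r}\rho_{ni}^k=0 .
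\]
Then $\hat m_n$ is bounded and its limit points minimise $\Psi$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Suppose that $\hat m_n\to\xi$ along a subsequence and $\nu(\{\xi\})<1/2$. Take a closed neighbourhood $U$ of $\xi$ with $\nu(U)<1/2$, and put $s_n=\rho_n(o_n,\hat m_n)\to\infty$. For a large fixed $r$, (A2) applies to $\hat m_n$ and every $x\in Y_n\setminus U$. Since $\rho_n(o_n,z)$ is bounded by (A1), it gives
\[
\rho_n(x,\hat m_n)-\rho_n(x,o_n)\ge s_n-C_U .
\]
For $x\in U$ the same difference is at least $-s_n$. Convexity of $\rho\mapsto\rho^\gamma$ now gives
\[
F_n(\hat m_n)-F_n(o_n)\ge\gamma S_n\{(1-2\nu_n(U))s_n-C_U\},
\]
which is eventually positive. This is a contradiction.

(2) For every $\vartheta>0$ there is $C_\vartheta$ such that
\begin{equation}\label{taylor}
\bigl|(\rho+h)^\gamma-\rho^\gamma-\gamma\rho^kh\bigr|\le\vartheta\rho^k|h|+C_\vartheta|h|^\gamma\qquad(\rho\ge0,\ \rho+h\ge0).
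\end{equation}
Let $u_n\in Y_n$ tend to $u\in\Rd$. As $n/S_n\to0$,
\[
\frac{F_n(u_n)-F_n(o_n)}{\gamma S_n}=\int\{\rho_n(x,u_n)-\rho_n(x,o_n)\}\,\nu_n(dx)+o(1).
\]
The integrands are uniformly bounded. By Lemma~\ref{lem:bus} and the extended continuous mapping theorem, the right side tends to $\int b_\xi(u)\,\nu(d\xi)$. Now compare a convergent subsequence of $\hat m_n$ with a sequence tending to an arbitrary $u$.

(3) Here $S_n/n\to\E D(0,X)^k\in(0,\infty)$ and $\nu_n$ is tight in $\Rd$, so $\hat m_n$ is bounded by (1). If $u_n\to u$, the terms of $F_n(u_n)-F_n(o_n)$ are $O(1+\rho_{ni}^k)$. Truncation and (A1) give $n^{-1}\{F_n(u_n)-F_n(o_n)\}\to\Psi(u)$, and we conclude as in (2).
\end{proof}

\section{The graph mean}\label{sec:graph}

\begin{thm}\label{thm:graph}
For every $d\ge2$, $\alpha<0$ and $\gamma>1$, the set $\M$ is non-empty and the Euclidean distance from $\tilde m_n$ to $\M$ tends to zero in probability.
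\end{thm}

We use the following weak form of \citet[Theorem 2.2]{HN}. For a Poisson process of unit intensity on $\Rd$, let $T(x,y)$ be the least cost of a path between the Poisson points nearest to $x$ and to $y$. There are $\mu,c,C\in(0,\infty)$, depending only on $d$ and $p$, such that
\begin{equation}\label{HN}
\Pp\bigl(\bigl|T(x,y)-\mu|x-y|\bigr|\ge|x-y|^{3/4}\bigr)\le C\exp(-c|x-y|^c).
\end{equation}
We normalise the graph metric as $D_n=n^qL_n/\mu$, which does not affect $\tilde m_n$.

Put $R=\sqrt{2\log n}$, $\eta=\min\{1/4,1/(4q)\}$ and $\epsilon=R^{-\eta/(20d)}$. Near the edge of the sample the density varies on the scale $1/R$, and a cube of that side contains about $e^{-t(x)}$ points, where
\[
t(x)=\log\frac{R^d}{nf(x)} .
\]
Define the \emph{core} and the \emph{shell} by
\[
K=\{t\le-\eta\log R\},\qquad H=\{-\eta\log R<t\le2d\log R\}.
\]
On $H$ we have $|x|=R+O(1)$.

For a finite set $\mathcal Y$, let $e(x,\mathcal Y)$ be the least cost of a path that starts at $x$, passes through points of $\mathcal Y$ in the open ball $B(x,R^{-1/2})$, and ends anywhere on the boundary of that ball. Put
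\[
G(x,\mathcal Y)=\min\{R^pe(x,\mathcal Y),\ (\log R)^{p+1}\}.
\]
The next lemma says that the graph distance to the centre is close to $D$ in the core, and is given by this local quantity in the shell.

\begin{lem}\label{lem:graph}
There are events $E_n$ with $\Pp(E_n)\to1$ and the following properties.
\begin{enumerate}
\item Along any sequence of samples satisfying $E_n$, with $n\to\infty$, the spaces $(\X,D_n)$ are admissible.
\item On $E_n$, every $x\in\X\cap K$ satisfies
\[
D_n(o_n,x)=W(x)\bigl\{1+O\bigl(\epsilon+(1+|x|)^{-1}\bigr)\bigr\}.
\]
\item On $E_n$ there are $O(R^{2d-2+\eta})$ sample points outside $K$. They lie in $H$ and satisfy
\[
G(x,\X)\le R^pL_n(o_n,x)\le G(x,\X)+CR^{-\eta q}.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:lln}
Suppose that $\E D(0,X)^k=\infty$, and form $S_n$ and $\nu_n$ from the sample using $D_n$. Then $S_n/n\to\infty$ and $\nu_n\to\sigma$ in probability. If $a=1$, the same holds with $D$ in place of $D_n$.
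\end{lem}

These lemmas are proved in Appendices~\ref{app:graph} and~\ref{app:lln}. The limit $\sigma$ is uniform however asymmetric the signal is.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Every subsequence has a further subsequence along which, almost surely, $E_n$ holds eventually and, in the case of an infinite moment, the limits in Lemma~\ref{lem:lln} hold. In that case parts (1) and (2) of Lemma~\ref{lem:det} show that $\tilde m_n$ is bounded, with all its limit points in $\M$.

For the other case, Lemma~\ref{lem:graph}(3) gives
\begin{equation}\label{outer}
\sum_{X_i\notin K}D_n(o_n,X_i)^k\le Cn^{1/a}R^{2d-2+\eta-pk}(\log R)^{(p+1)k}.
\end{equation}
This is $o(n)$ if $a>1$. If $a=1$ then $pk=d+k$, and it is $o(nR^{d-k})$. By \eqref{moment}, it is $o(n)$ whenever the moment is finite. In the core, $D_n(o_n,X_i)^k\le CW(X_i)^k$, which is then integrable. The strong law of large numbers gives the hypotheses of Lemma~\ref{lem:det}(3), and the same conclusion follows.
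\end{proof}

\section{The exact mean}\label{sec:exact}

For $a<1$, let $T_1<T_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put $P_j=T_j^{-1/a}/\sum_lT_l^{-1/a}$. This is the Poisson--Dirichlet $(a,0)$ sequence. Let $\xi_1,\xi_2,\dots$ be independent of it and i.i.d.\ with law $\sigma$.

\begin{thm}\label{thm:exact}
If $a\ge1$, the distance from $m_n$ to $\M$ tends to zero in probability. If $a<1$, the samples of different sizes can be coupled with $(P_j,\xi_j)$ so that the following hold almost surely.
\begin{enumerate}
\item If $P_1<1/2$, then $m_n$ is bounded and its limit points minimise $\sum_jP_jb_{\xi_j}$.
\item If $P_1>1/2$, then $m_n/\sqrt{2\log n}\to\sqrt{1-a}\;\xi_1$.
\end{enumerate}
The second case has probability $\sin(\pi a)/(\pi a)$, and the first has the complementary probability.
\end{thm}

\begin{proof}
For $a\ge1$, apply Lemma~\ref{lem:det} to $(\Rd,D)$, using the strong law if the moment is finite and Lemma~\ref{lem:lln} if it is not.

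Let $a<1$. By \eqref{dist}, $D(0,x)^k\sim e^{V(x)/a}(q\sqrt{2V(x)})^{-k}$. By \eqref{polar}, therefore, the tail of $D(0,X)^k$ is regularly varying with index $-a$, and the conditional law of $\theta_X$ in that tail tends to $\sigma$. Consequently there are $c_n=n^{1/a+o(1)}$ for which the ranked weights divided by $c_n$, their directions, and $S_n/c_n$ converge jointly in law to $(T_j^{-1/a})$, $(\xi_j)$ and $\sum_jT_j^{-1/a}$ \citep{LWZ}. By Skorokhod's theorem we may suppose that this convergence, and that of the empirical measure, is almost sure. Then $\nu_n\to\sum_jP_j\delta_{\xi_j}$, and (1) follows from Lemma~\ref{lem:det}.

Suppose that $P_1>1/2$. Constants may now depend on $P_1$. Put $s_n=(S_n/n)^{1/k}$, which tends to infinity and is at most $\max_iD(0,X_i)$. Let $u$ be the point at $D$-distance $c_0s_n$ from $0$ on a minimising geodesic to the farthest observation. By \eqref{taylor},
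\[
F_n(u)-F_n(0)\le c_0s_nS_n\bigl\{\gamma(1-2P_1)+o(1)+\vartheta+C_\vartheta c_0^k\bigr\}.
\]
Choosing $\vartheta$ and then $c_0$ small, we obtain $F_n(m_n)-F_n(0)\le-cs_nS_n$.

Write $s=D(0,m_n)$. By convexity, the $i$th term of $F_n(m_n)-F_n(0)$ is at least $-\gamma D(0,X_i)^ks$, so $s\ge cs_n$. At least half of the observations lie in a fixed ball, and for large $n$ each of these contributes at least $s^\gamma/2$. Hence $ns^\gamma/4\le\gamma S_ns$, so $s\le Cs_n$. By \eqref{grad} and \eqref{dist},
\[
\frac q2|m_n|^2\sim\log s_n\sim\frac{1/a-1}{k}\log n ,
\]
that is, $|m_n|^2\sim2(1-a)\log n$. The direction of $m_n$ tends to $\xi_1$ by Lemma~\ref{lem:det}(1).

Finally, a size-biased pick from $(P_j)$ has the Beta$(1-a,a)$ law \citep{PY}, and at most one $P_j$ exceeds $1/2$. So $\Pp(P_1=1/2)=0$, and the substitution $y=(1-x)/x$ gives
\[
\Pp(P_1>1/2)=\frac{\sin\pi a}{\pi}\int_{1/2}^1x^{-a-1}(1-x)^{a-1}dx=\frac{\sin\pi a}{\pi}\int_0^1y^{a-1}dy=\frac{\sin\pi a}{\pi a}.\qedhere
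\]
\end{proof}

\begin{cor}
For standard normal data, $\tilde m_n\to0$ in probability for all $\alpha<0$ and $\gamma>1$. The exact mean tends to $0$ in probability if $|\alpha|(\gamma-1)\le d$. Otherwise
\[
\lim_{r\downarrow0}\limsup_n\Pp(|m_n|\le r)=0 .
\]
\end{cor}

\begin{proof}
Lemma~\ref{lem:unique} and symmetry give $\M=\{0\}$. Radial lines are geodesics, so the gradient of $\sum_jP_jb_{\xi_j}$ at $0$ is a non-zero multiple of $\sum_jP_j\xi_j$. This is almost surely non-zero. Thus $\liminf|m_n|>0$ almost surely in the coupling of Theorem~\ref{thm:exact}.
\end{proof}

\section{Conclusion}

The inequality $|\alpha|(\gamma-1)<d$ gives a rule for choosing the parameters. Within this range the graph mean estimates the population mean. When the inequality is reversed, the graph mean still has a deterministic target, but the bulk of the data supplies only the metric, and asymptotically all of the weight comes from a shell containing at most $(\log n)^d$ observations. In that range, replacing the graph by the true density destroys convergence, even in a CAT(0) space.

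We have not proved a rate of convergence; the size of the shell suggests that it is logarithmic when $a<1$. Isotropy of the noise is used both to keep geodesics nearly radial and to make the limiting weights uniform, and anisotropic noise is not covered.

\appendix

\section{Proof of Lemma~\ref{lem:vis}}\label{app:vis}

Take $r_*$ so large that $|\nabla W|\le2w$, $\Lambda\le2W$ and $\log W\asymp|x|^2$ outside $B(0,r_*)$. Let $z_0$ minimise $W$ on the curve. It suffices to bound the change of direction along the arc from $z_0$ to $x$, which we parametrise by Euclidean length. Put $W_j=e^jW(z_0)$ and $r_j=(\log W_j)^{1/2}$. Let $z_j$ be the first point with $W=W_j$, and $\Gamma_j$ the arc from $z_j$ to $z_{j+1}$. The last arc ends at $x$ instead.

If $y$ comes after $z_j$, the arc from $z_0$ to $y$ has $D$-length at least $(W_j-W_0)/2$ and at most $8W(y)$. Hence $W(y)\ge W_j/17$. On $\Gamma_j$ we therefore have
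\[
W\asymp W_j,\qquad|y|\asymp r_j,\qquad w\asymp r_jW_j .
\]
The $D$-length of $\Gamma_j$ is $O(W_j)$, so its Euclidean length is $O(1/r_j)$. In particular, the last arc changes the direction by $O(r^{-2})$.

For the other arcs, let $\phi$ be the angle between the tangent at $y$ and $\theta_y$. Integrating from $z_0$ to $z_{j+1}$, directness and \eqref{dist} give
\[
\int w\,ds\le W_{j+1}+CW_j(\epsilon+r_j^{-1}+e^{-j}),
\]
while \eqref{grad} gives
\[
\int w\cos\phi\,ds\ge W_{j+1}-W_0-C\sum_{i\le j}\frac{W_i}{r_i}\ge W_{j+1}-CW_j(r_j^{-1}+e^{-j}).
\]
Subtracting, and using $\sin^2\phi\le2(1-\cos\phi)$, we get $\int_{\Gamma_j}\sin^2\phi\,ds\le Cr_j^{-1}(\epsilon+r_j^{-1}+e^{-j})$. By the Cauchy--Schwarz inequality, the change of direction on $\Gamma_j$ is at most
\[
\int_{\Gamma_j}\frac{\sin\phi}{|y|}\,ds\le Cr_j^{-2}\bigl(\sqrt\epsilon+r_j^{-1/2}+e^{-j/2}\bigr).
\]
Since $r_j^2=r_0^2+j$ and $cr\le r_j\le CS$, summing over $j$ proves the lemma.\qed

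\section{Proof of Lemma~\ref{lem:bus}}\label{app:bus}

A \emph{$\xi$-ray} is a minimising geodesic half-line along which $\theta_x\to\xi$. Call $h$ a \emph{$\xi$-function} if $h(0)=0$, $h$ is $1$-Lipschitz for $D$, and from each point $m$ there is a $\xi$-ray on which $h=h(m)-D(m,\cdot)$.

\emph{Step 1: limits are $\xi$-functions.}
By (A1) and the Arzel\`a--Ascoli argument, every subsequence of $\rho_n(x_n,\cdot)-\rho_n(x_n,o_n)$ has a further subsequence converging uniformly on bounded sets to a $1$-Lipschitz function $h$ with $h(0)=0$. Fix $m$. For each large $r$, passing to the limit in (A2) gives a point $z_r$ with
\[
\bigl||z_r|-r\bigr|\le1,\qquad|\theta_{z_r}-\xi|\le Cr^{-1/2},\qquad h(z_r)=h(m)-D(m,z_r).
\]
A subsequence of minimising geodesics from $m$ to $z_r$ converges to a half-line on which $h$ decreases at unit rate. For any large $s$, these geodesics stay outside $B(0,s)$ after a time independent of $r$. By Lemma~\ref{lem:vis}, their directions are then within $Cs^{-1/2}$ of $\theta_{z_r}$. So the half-line is a $\xi$-ray.

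It remains to show that a regular $\xi$ has only one $\xi$-function. Both assertions of the lemma then follow, the first by taking $\rho_n=D$.

\emph{Step 2: the shape of a $\xi$-ray.}
In Euclidean arc length, a geodesic satisfies $\ddot x=q(\nabla V-\langle\nabla V,\dot x\rangle\dot x)$. Put $\tau=\langle x,\dot x\rangle$ and $u=x-\tau\dot x$. Then
\[
\langle u,\ddot x\rangle\ge q|u|(|u|-M),\qquad\dot\tau=1+\langle u,\ddot x\rangle,\qquad\frac{d}{ds}|u|^2=-2\tau\langle u,\ddot x\rangle .
\]
At a zero of $\tau$ with $|x|>M$ we have $\dot\tau>0$. Since $|x|\to\infty$ along a ray, $\tau$ is eventually positive, and then $|u|$ is bounded. So the angle between $\dot x$ and $x$ is $O(1/|x|)$, and $d\theta_x/d|x|=O(|x|^{-2})$. A $\xi$-ray is therefore eventually a graph $t\xi+y(t)$ with $y\perp\xi$, $y=O(1)$ and $y'=O(1/t)$. In these coordinates the geodesic equation is
\[
y''=q(1+|y'|^2)(\nabla_yV-y'\,\partial_tV).
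\]

\emph{Step 3: two $\xi$-rays approach each other rapidly.}
Constants may now depend on the two rays $y_1,y_2$. Put $\kappa(t)=\Delta\psi(t\xi)+1/t$. This function is bounded, and $\int^\infty\kappa\,dt/t<\infty$. The conditional laws of $Z$ given $X=x+y$ and given $X=x$ have likelihood ratio at most $e^{2M|y|}$. Hence $\|\nabla^2\psi(x+y)\|\le e^{2M|y|}\Delta\psi(x)$. In the region $y=O(1)$, $y'=O(1/t)$, the right side of the geodesic equation thus has derivative $qI+O(\kappa)$ in $y$ and $-qtI+O(1)$ in $y'$.

With $z=y_1-y_2$, $v=z'$ and $\zeta=z+v/(qt)$, we obtain
\[
v'=-qtv+O(|v|+|\zeta|),\qquad\zeta'=\frac{\zeta+O(|v|+\kappa|\zeta|)}{t}.
\]
Suppose that $|v|<|\zeta|$ at some sufficiently large $t$. As long as $\varrho=|v|/|\zeta|\le1$, the vector $\zeta$ cannot vanish, and $\varrho'\le-qt\varrho+C$ almost everywhere. So $\varrho$ stays below $1$ and is $O(1/t)$. But then $(\log|\zeta|)'\ge(1-C\kappa)/t$, so $|\zeta|\to\infty$, contrary to Step 2. Hence $|\zeta|\le|v|$ for all large $t$, and the equation for $v$ gives
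\begin{equation}\label{close}
|z|+|z'|\le e^{-qt^2/2+O(t)}.
\end{equation}

\emph{Step 4: uniqueness.}
Let $h_1,h_2$ be $\xi$-functions and $u_1,u_2$ any two points. Let $y_i$ describe the ray for $h_i$ from $u_i$. On $[t,t+1]$ replace $y_1,y_2$ by $y_1-\chi z$ and $y_2+\chi z$, where $\chi$ increases linearly from $0$ to $1$. This exchanges the endpoints $x_i=(t+1)\xi+y_i(t+1)$.

Both the old pair and the new pair are symmetric about $(y_1+y_2)/2$. When their lengths are expanded about this curve, the first-order terms cancel within each pair. The second derivatives of the integrand $w\sqrt{1+|y'|^2}$ are at most $e^{qt^2/2+O(t)}$. By \eqref{close}, the total length changes by $o(1)$ as $t\to\infty$. Consequently
\begin{align*}
h_2(u_1)+h_1(u_2)&\le h_2(x_2)+h_1(x_1)+D(u_1,x_2)+D(u_2,x_1)\\
&\le h_2(x_2)+h_1(x_1)+D(u_1,x_1)+D(u_2,x_2)+o(1)\\
&=h_1(u_1)+h_2(u_2)+o(1).
\end{align*}
As $u_1$ and $u_2$ are arbitrary, $h_2-h_1$ is constant. It vanishes at the origin, so $h_1=h_2$.\qed

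\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Put $\lambda_+=R^{d+\eta/2}$, $K^+=\{nf\ge\lambda_+\}$ and $\delta=R^{-1-\eta/(4d)}$. For large $n$ the sets $K\subset K^+$ are star-shaped about $0$, with boundaries at $|x|=R+O(1)$. Let $w_0$ and $w_+$ be the values of $w$ on these boundaries. Then
\[
w_0=n^qR^{1-p-\eta q},\qquad w_+/w_0=R^{\eta q/2}\to\infty .
\]
The \emph{normalised cost} of a path is its cost multiplied by $n^q/\mu$.

\emph{Step 1: the event $E_n$.}
Let $E_n$ be the event that the following hold.
\begin{itemize}
\item[(a)] Every point within $10\delta$ of $K^+$ is within $\epsilon\delta$ of a sample point.
\item[(b)] At most $CR^{2d-2+\eta}$ sample points lie outside $K$. Each of them is in $H$ and within $C\log R/R$ of a sample point in $K$.
\item[(c)] If a curve $\Gamma\subset K^+$ joins $x,y\in\X$, then $D_n(x,y)\le(1+\epsilon)\int_\Gamma w\,ds+\epsilon W(y)$.
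\item[(d)] A path in $\X$ that starts at $u$ and stops at its first vertex $v$ with $|v-u|\ge\delta$ has normalised cost at least $(1-\epsilon)\int_{[u,v]}\min(w,w_+)\,ds$.
\end{itemize}

To show that $\Pp(E_n)\to1$, consider first a Poisson process of unit intensity. For every $A$, outside an event of probability $O(\ell^{-A})$, every point of $B(0,100\ell)$ is within $\ell^{3/4}$ of the process, and the least cost between any two Poisson points $u,v$ of that ball with $|u-v|\ge\ell/2$ is
\begin{equation}\label{local}
\mu|u-v|+O(\ell^{3/4}).
\end{equation}
The first assertion is an elementary bound on empty balls. For the second, choose $A'$ so that, with the required probability, the points in $B(0,101\ell)$ are $\ell^{-A'}$-separated. Each point in $B(0,100\ell)$ is then the nearest Poisson point to a vertex of a fixed grid with polynomially many vertices, and we apply \eqref{HN} to the pairs of grid vertices at distance at least $\ell/3$.

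On the same event, the shortest path between two such points of $B(0,10\ell)$ stays in $B(0,50\ell)$. Indeed, its cost is at most $20\mu\ell+o(\ell)$, so its edges have length $O(\ell^{1/p})=o(\ell)$. By \eqref{local}, reaching a first vertex outside $B(0,50\ell)$ would cost at least $40\mu\ell-o(\ell)$.

With probability tending to one, $\X$ lies between coupled Poisson processes with intensities $(n\pm n^{2/3})f$. Take a $\delta$-net of $B(0,2R)$ with $R^{O(1)}$ points. For each net point $x$, the density varies on $B(x,100\delta)$ by a factor $1+O(\delta R)$. On that ball the larger process is contained in a homogeneous process of intensity $(1+C\delta R)\max(nf(x),\lambda_+)$, and the smaller contains one of intensity $(1-C\delta R)nf(x)$. We use the latter only when $x$ is within $20\delta$ of $K^+$.

After rescaling to unit intensity, $\delta$ becomes $\ell\ge R^{\eta/(4d)}/2$. Taking $A$ large, the preceding estimates hold at all net points with probability tending to one, with relative errors $O(\ell^{-1/4}+\delta R)=o(\epsilon)$. At intensity $\lambda$, the main term of \eqref{local} is $\mu\lambda^{-q}|u-v|$.

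This proves (a). By \eqref{polar}, the expected number of sample points with $t>t_1$ is asymptotic to $\omega R^{2d-2}e^{-t_1}$ when $t_1=O(\log R)$. Also $t$ increases radially at rate $R+O(1)$ in and near $H$. With (a), these facts give (b).

For (c), mark successive points of $\Gamma$, each the first at distance $\delta$ from the previous one. Move them by $o(\epsilon\delta)$ to sample points and add the local upper bounds. The remaining gap, of length less than $2\delta$, can be crossed through a sample point at distance about $3\delta$ from $y$. This has normalised cost $O(\delta w(y))=o(\epsilon W(y))$.

For (d), the local lower bound applies if $|u-v|\le2\delta$. Otherwise the last edge has length at least $|u-v|/2\ge\delta$. Its normalised cost is at least $w_+(\delta^d\lambda_+)^q|u-v|/(2\mu)$, and $\delta^d\lambda_+\to\infty$.

\emph{Step 2: skeletons.}
From now on assume $E_n$, with $n$ large. Applying (c) to the broken line $o_n,0,x$ gives
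\begin{equation}\label{radial}
D_n(o_n,x)\le\Lambda(x)+C\epsilon W(x)\qquad(x\in\X\cap K^+).
\end{equation}
Call a sample point \emph{inner} if it is within $2\delta$ of $K$. By \eqref{radial} and (b),
\begin{equation}\label{diam}
D_n(o_n,x)\le Cw_0/R\ \text{ for inner }x,\qquad\max L_n\le C(\log R/R)^p .
\end{equation}
The \emph{skeleton} of a path is the polygon that starts at its first vertex and repeatedly moves to the first later vertex at distance at least $\delta$. It ends within $\delta$ of the end of the path. The skeleton of a shortest path has three properties.

(S1) \emph{Its part outside $K$ has Euclidean length $o(R^{-1/2})$.} By (d) and \eqref{diam}, this length is $O(R^{-1+\eta q}(\log R)^p)$, and $\eta q\le1/4$.

(S2) \emph{Its segments that meet $K^+$ are shorter than $2\delta$.} Otherwise the path has an edge of length at least $\delta$ passing within $\delta$ of $K^+$. Some point within $2\delta$ of $K^+$ divides this edge into parts $s_1,s_2\ge\delta/2$. By (a), the edge can be replaced by two edges of total cost at most $(s_1+\epsilon\delta)^p+(s_2+\epsilon\delta)^p$. This is less than $(s_1+s_2)^p$, because the saving is positive at $s_1=s_2=\delta/2$ and increases in each variable.

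(S3) \emph{Between two inner vertices it stays in $K^+$.} By (d) and \eqref{diam}, the integral of $\min(w,w_+)$ along this part is $O(w_0/R)$. By \eqref{dist}, reaching $\partial K^+$ would require at least $cw_+/R$.

\emph{Step 3: parts (1) and (2).}
For $x,y\in\X\cap K$, (d) and (S3) give
\[
D_n(x,y)\ge(1-\epsilon)D(x,y)-\epsilon W(y).
\]
With \eqref{radial} and \eqref{dist}, this proves (2). With (a), and (c) applied to minimising geodesics, it proves (A1).

For (A2), take the skeleton of a shortest path from $x$ to $y$. By (S2), the parts before its first inner vertex and after its last avoid $K$; if there is no inner vertex, all of it does. By (S1), these parts change the direction by $o(1)$. The middle part lies in $K^+$ and has segments shorter than $2\delta$. Between two of its vertices $u,v$, its $D$-length is at most
\[
(1-\epsilon)^{-1}\{D_n(u,o_n)+D_n(o_n,v)\}.
\]
Outside the unit ball, $\Lambda$ changes by a factor $1+O(\delta R)$ along a segment. So, by \eqref{radial}, every arc of the middle part outside $B(0,r_*)$ is $C\epsilon$-direct.

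Follow the skeleton from $x$ until it first reaches the sphere of radius $r+1/2$, or ends. Since $\sqrt\epsilon\log R\to0$, Lemma~\ref{lem:vis} shows that the direction changes by at most $C'r^{-1/2}$ for $n\ge n(r)$. Under the hypothesis of (A2), with $C=2C'$, the skeleton must therefore reach the sphere. An adjacent vertex is the required point $z$.

\emph{Step 4: part (3).}
Let $x\in\X\setminus K$. Cutting a shortest path from $x$ to $o_n$ where it first meets $\partial B(x,R^{-1/2})$ gives $e(x,\X)\le L_n(o_n,x)$. By \eqref{diam}, it follows that $G(x,\X)=R^pe(x,\X)$, and that the last edge of a path attaining $e(x,\X)$ has length $O(\log R/R)$.

Remove this edge. What remains is a shortest path in $\X$, because a cheaper one, whether or not it left the ball, would reduce $e(x,\X)$. Its endpoints are at least $R^{-1/2}/2$ apart. By (S1) its skeleton meets $K$, and by (S2) it has an inner vertex $u$. Hence
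\[
L_n(o_n,x)\le e(x,\X)+L_n(o_n,u)\le e(x,\X)+CR^{-p-\eta q}.
\]
The other assertions of (3) are contained in (b).\qed

\section{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

The points in a fixed ball have total weight $O(n)$. It therefore suffices to show that $S_n/n\to\infty$ and that, for each Borel set $A\subset S^{d-1}$, the points with direction in $A$ carry a proportion $\sigma(A)+o_P(1)$ of the weight.

\emph{The case $a=1$.}
Here $k\le d$ and $fW^k=(q(1+|x|))^{-k}$. Let $I_n$ be the integral of this function over $B(0,R)$. Then $I_n\to\infty$ and $I_n\ge cR^{d-k}$, while the integral over $\bigl||x|-R\bigr|\le C$ is $o(I_n)$. Thus the sum of $W(X_i)^k$ over the core points with direction in $A$ has mean $(\sigma(A)+o(1))nI_n$. Each term is $O((w_0/R)^k)=o(n)$, so the variance is $o(n^2I_n)$.

By Lemma~\ref{lem:graph}(2) and \eqref{dist}, replacing $W$ by $D_n(o_n,\cdot)$ or by $D(0,\cdot)$ changes the sum by $o_P(nI_n)$. The points outside $K$ also contribute $o_P(nI_n)$. For $D_n$ this is \eqref{outer}, and for $D$ it follows from Markov's inequality on $H$. This proves the lemma for $a=1$.

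\emph{The case $a<1$.}
We use the weights $(R^pL_n(o_n,X_i))^k$, which are proportional to those defining $\nu_n$. Since $qk>1$, \eqref{polar} gives
\[
n\int_KfW^k\le CR^{2d-2+\eta}(w_0/R)^k .
\]
So the core has total weight $O_P(R^{2d-2+\eta(1-qk)})=o_P(R^{2d-2})$. The $k$th powers of the errors $CR^{-\eta q}$ in Lemma~\ref{lem:graph}(3) have a sum of the same order. Also $(s+h)^k\le(1+\vartheta)s^k+C_\vartheta h^k$ for $s,h\ge0$ and any $\vartheta>0$. It is therefore enough to find numbers $J_n\ge c$, independent of $A$, such that
\begin{equation}\label{goal}
U(A):=\sum_{x\in\X\cap H,\ \theta_x\in A}G(x,\X)^k=(\sigma(A)+o_P(1))\,\omega R^{2d-2}J_n .
\end{equation}
This also gives $S_n\ge cn^{1/a}R^{2d-2-pk}$ with probability tending to one, so that $S_n/n\to\infty$.

The sum $U(A)$ depends only on the sample within $R^{-1/2}$ of $H$. That region has probability $\pi_n\le e^{C\sqrt R}/n$, so $n\pi_n^2\to0$. With an error tending to zero in total variation, we may replace the sample there by a Poisson process $\mathcal P$ of intensity $nf$.

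For $x\in H$ we have $\nabla V=R\theta_x+O(1)$ on $B(x,R^{-1/2})$. On $\{|y|<R^{1/2}\}$, the process $R(\mathcal P-x)$ therefore has intensity
\[
\exp\{-t(x)-\langle\theta_x,y\rangle+O(R^{-1/2})\}.
\]
Let $g_n(t)$ be the expectation of $G^k$ when this intensity is exactly $e^{-t-\langle\theta,y\rangle}$. By rotation invariance it does not depend on the unit vector $\theta$. Adding points can only decrease $G$. Hence $g_n$ is non-decreasing and, with $\epsilon'=CR^{-1/2}$,
\[
g_n(t(x)-\epsilon')\le\E G(x,\mathcal P)^k\le g_n(t(x)+\epsilon').
\]
Put
\[
J_n^\pm=\int_{-\eta\log R}^{2d\log R}e^{-t}g_n(t\pm\epsilon')\,dt .
\]
By the Mecke formula and \eqref{polar}, $\E U(A)$ lies between the two quantities $(1+o(1))\sigma(A)\omega R^{2d-2}J_n^\pm$.

If the rescaled unit ball is empty then $G\ge1$. So $g_n(t)\ge c$ for $t\ge0$, and $J_n^-\ge c$. Shifting the variable by $2\epsilon'$, and using $g_n\le(\log R)^{(p+1)k}$ at the upper endpoint, gives
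\[
J_n^-\le J_n^+\le e^{2\epsilon'}\bigl(J_n^-+o(1)\bigr).
\]
Thus $\E U(A)$ has the form required in \eqref{goal}, with $J_n=J_n^-$.

Finally, terms at points more than $2R^{-1/2}$ apart depend on disjoint parts of $\mathcal P$, and the intensity on $H$ is at most $R^{d+\eta}$. The two-point Mecke formula gives
\[
\operatorname{Var}U(A)\le C(\log R)^{2(p+1)k}R^{2d-2+\eta}\bigl(1+R^{d/2+\eta}\bigr).
\]
This is $o(R^{4d-4})$, since $d/2+2\eta<2d-2$ for $d\ge2$. Chebyshev's inequality proves \eqref{goal}.\qed

\end{document}
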